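\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\gossip}{$\mathcal{GOSSIP}$}
\newcommand{\prot}{\mathcal{P}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\intention}{\textsc{Voting-Intention}}
\newcommand{\commit}{\textsc{Commitment}}
\newcommand{\voting}{\textsc{Voting}}
\newcommand{\findmin}{\textsc{Find-Min}}
\newcommand{\coherence}{\textsc{Coherence}}
\newcommand{\verification}{\textsc{Verification}}

\begin{document}

\title{\textbf{A Short Proof for Rational Fair Consensus\\ in the \gossip\ Model}}
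\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{rational fair consensus}, $n$ selfish agents must agree on one of their initial colors. Each color must win with probability equal to its initial share, and no small coalition should profit from cheating. Clementi, Gual\`a, Proietti and Scornavacca gave a \gossip\ protocol for the complete graph that takes $O(\log n)$ rounds and, w.h.p., uses messages of $O(\log^2 n)$ bits. Their main theorem states that it is a whp-$t$-strong equilibrium for $t=o(n/\log n)$, with up to $\alpha n$ permanent faults for any constant $\alpha<1$.

We give a short, self-contained proof of this theorem, with the same parameters. We state the protocol with two local checks that the original proof takes for granted but the printed rules omit. They change no message and no honest execution, and we show that the equilibrium can fail if either is left out. The proof consists of one estimate on random contacts, one change of variables showing that a certain agent is exactly uniform, and the observation that a color of the coalition can win only if this agent supports such a color.
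\end{abstract}

\section{Introduction}

A protocol run by selfish agents has to do more than solve its task: it must give the agents no reason to run something else. When agents can collude, the natural requirement is a \emph{$t$-strong equilibrium}, in which no coalition of at most $t$ agents has a deviation that benefits all its members. In \emph{rational fair consensus} \cite{HV16}, each agent starts with a color and wants it to win, while the protocol must select each color with probability proportional to its initial support.

Abraham, Dolev and Halpern \cite{ADH13} studied the related problem of fair leader election, using modular sums of random values contributed by the agents. Yifrach and Mansour \cite{YM18} examined how large a coalition this method withstands on asynchronous rings. Halpern and Vila\c{c}a \cite{HV16} treated fair consensus with crashes, using all-to-all communication. Clementi, Gual\`a, Proietti and Scornavacca \cite{CGPS17} gave the first solution in the \gossip\ model, where an agent initiates only one contact per round. Their main theorem \cite[Theorem~7]{CGPS17} states that, on the complete graph with at most $\alpha n$ permanent faults, their protocol is a whp-$t$-strong equilibrium for $t=o(n/\log n)$.

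The only earlier proof we know of is the one in \cite{CGPS17}. It uses two notions of good execution, each with three properties that are estimated separately, and it relies on Chernoff bounds and on an external broadcast theorem adapted to faults. Four claims then relate two kinds of winner. A final computation, with a slack parameter for the winning probability that the coalition gives up, leads to a contradiction.

\smallskip\noindent
\textbf{Our contribution.} We prove the theorem for the same coalitions, faults, utilities and notion of equilibrium, with the \verification\ phase made precise as explained below. There are three simplifications.
\begin{itemize}[leftmargin=*]
\item One property of random contacts, which we call \emph{spreading}, gives what the equilibrium argument needs from all four communication phases. It has a one-paragraph proof (Lemma~\ref{lem:spread}), with no concentration bound or external broadcast theorem.
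\item One notion of good execution serves with and without a coalition. A change of variables shows that, given a good execution, a certain agent, the \emph{leader}, is exactly uniform among the active agents (Lemma~\ref{lem:good}).
\item The final computation is replaced by an inclusion of events: if a color of the coalition wins, then the leader supports a color of the coalition. We never need the probability that a coalition member wins, nor the law of the outcome when none does.
\end{itemize}

The original proof uses two facts that the printed \verification\ rule does not enforce: that a certificate with a \emph{missing} vote is rejected, and that a certificate bearing the label of an honest agent is really his. We include both as local checks. Some such provision is needed. Section~\ref{ssec:weak} shows that, for every large enough value of the protocol's constant $\gamma$, the theorem is false for the rule read literally.

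Several ingredients come from \cite{CGPS17}, besides the protocol. Our leader is their ``Legitimate Winner'', our Claim~\ref{cl:leader} corresponds to their Claim~1, and the idea that one unseen vote randomizes a key is theirs. Having an agent check his own contribution when it returns to him appears in the ring protocol of \cite{ADH13} (see \cite{YM18}). Bounding outcome probabilities in place of utilities is also done in \cite{YM18}. The logarithmic time of pull broadcast is classical \cite{KSSV00}, and our potential for it is a variant of the reciprocal of the number of informed nodes, used by Mosk-Aoyama and Shah \cite{MS08}. No result of these papers is used below.

\section{Preliminaries}\label{sec:prel}

We use the model of \cite{CGPS17}. The agents have labels in $[n]=\{1,\dots,n\}$, know $n$, and form a complete synchronous network. In one round an agent initiates at most one \emph{push} or \emph{pull}, possibly with himself. A pull is answered from the state at the start of the round. Channels are private, and each endpoint knows the label of the other.

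An arbitrary set of at most $\alpha n$ agents, fixed in advance, is \emph{faulty} and stays silent. The other agents form the set $\sA$ of \emph{active} agents. Each $u\in\sA$ has a color $c_u\in\Sigma$, which we count as $O(\log n)$ bits, and $N(c)$ is the number of active agents of color $c$. The \emph{outcome} is $c$ if all active agents finally support $c$. It is $\perp$ if they disagree or one of them fails. \emph{Fairness} asks that the outcome be $c$ with probability $N(c)/|\sA|$. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-n^{-\Omega(1)}$.

\smallskip\noindent
\textbf{Non-cooperative setting.} The utility $r_u$ of agent $u$ is $1$ if the outcome is $c_u$, is $-\chi$ if it is $\perp$, and is $0$ otherwise. Here $\chi\ge0$ is a constant. A \emph{coalition} $C\subseteq\sA$ may replace the protocol by arbitrary adaptive randomized rules, within the limit of one contact per agent and round. We even allow its members to pool their knowledge at no cost. The agents of $\sA\setminus C$ are \emph{honest}. We write $\Pr,\Exp$ when nobody deviates, and $\Pr',\Exp'$ under the deviation.

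\begin{definition}[\cite{CGPS17}]\label{def:eq}
A protocol is a \emph{whp-$t$-strong equilibrium} if the following holds for all initial colors, all coalitions $C$ with $1\le|C|\le t$, and all deviations of $C$. There are events $\good$ and $\good'$, holding w.h.p.\ under $\Pr$ and $\Pr'$ respectively, and an agent $w\in C$, such that
\[
\Exp'[r_w\mid\good']\le\Exp[r_w\mid\good].
\]
\end{definition}

\section{The Protocol and Its Analysis}

Throughout, we fix constants $\alpha\in[0,1)$ and $\gamma\ge 24/(1-\alpha)$, and put
\[
\lambda=\frac{1-\alpha}{2},\qquad q=\lceil\gamma\ln n\rceil,\qquad m=n^3 .
\]
We assume that $n$ is large enough that $\lambda n\ge2$. Votes and keys lie in $\Z_m$ and are added modulo $m$. They are compared as integers in $\{0,\dots,m-1\}$.

\begin{algorithm}[ht]
\caption{Protocol $\prot$: the rules of agent $u$}\label{alg}
\begin{description}[leftmargin=1em,font=\normalfont]
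\item[\intention.] Draw a list $H_u$ of $q$ independent uniform votes $(\text{value},\text{target})\in\Z_m\times[n]$.

\item[\commit\ ($q$ rounds).] In each round, pull a uniform $v\in[n]$ and record the pair $(v,\text{reply})$ in $L_u$. A missing or malformed reply is recorded as the empty list. Answer pulls with $H_u$.

\item[\voting\ ($q$ rounds).] In round $i$, push the $i$-th value of $H_u$ to its target. At the end, let $W_u$ be the multiset of pairs $(\text{value},\text{sender})$ received, and let the \emph{key} $k_u$ be the sum of these values. The \emph{certificate} of $u$ is $\CE_u=(k_u,W_u,c_u,u)$.

\item[\findmin\ ($q$ rounds).] Start by holding $\CE_u$. In each round, pull a uniform $v\in[n]$, and adopt the certificate received if its key is strictly smaller. Answer pulls with the certificate held.

\item[\coherence\ ($q$ rounds).] In each round, push the certificate held to a uniform $v\in[n]$. Fail on receiving a different certificate.

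\item[\verification.] Let $(k,W,c,z)$ be the certificate held. Support $c$ if the following tests pass, and fail otherwise.
\begin{enumerate}[label=(V\arabic*),leftmargin=3em]
\item $k$ is the sum of the values in $W$.
\item For every $(v,H)\in L_u$, the values that $W$ attributes to $v$ are exactly, with multiplicity, those that $H$ addresses to $z$.
\item If $z=u$, the certificate is $\CE_u$.
\end{enumerate}
\end{description}
Any other message or request that does not have the form prescribed for the current phase is ignored.
\end{algorithm}

\noindent
\textbf{Informal description of the protocol.} Algorithm~\ref{alg} is a lottery in which the smallest key wins. An agent does not choose his key, which is the sum of the random votes sent to him. The votes are shown in advance to a few random witnesses, who later audit the winning certificate.

This is the protocol of \cite{CGPS17}, up to the two checks mentioned in the Introduction. Test (V2) is their consistency test, understood so that it also detects missing votes. Test (V3) enforces their tacit assumption that certificates are not forged under honest labels. If that assumption is made part of the model, then (V3) never rejects and can be deleted.

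\subsection{Good executions}

A \emph{schedule} of a set $V\subseteq[n]$ gives each agent of $V$ a target in $[n]$ for each of $q$ rounds. Given a source $z\in[n]$, consider the following process. At first only $z$ is informed. An agent of $V$ becomes informed in round $i$ if his $i$-th target was informed before that round. The schedule is \emph{spreading} if, for every source $z\in[n]$, all of $V$ is informed after $q$ rounds. This is a property of the targets alone, whether the protocol uses them to push or to pull.

Lemma~\ref{lem:spread}, proved in Section~\ref{ssec:bound}, says that a uniformly random schedule of at least $\lambda n$ agents is spreading with probability at least $1-1/n$. When $|V|\ge2$, a spreading schedule has two immediate properties.
\begin{enumerate}[label=(\alph*)]
\item Every label $z\in[n]$ is a target of some agent of $V$. Otherwise the source $z$ would inform nobody else.
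\item The undirected graph on $V$ that joins each agent to his targets in $V$ is connected. To see this, take a source in $V$.
\end{enumerate}

Now fix a coalition $C$, possibly empty, and its deviation. For $v\in[n]$, let $H^*_v$ be the first list that an honest agent records for $v$. Ties are broken by label, and $H^*_v$ is empty if no honest agent pulls $v$. We give every label $u\in[n]$ a \emph{ticket}
\[
T_u=\begin{cases}
k_u & \text{if $u$ is honest,}\\
\text{the sum of the values addressed to $u$ in $H^*_1,\dots,H^*_n$} & \text{otherwise.}
\end{cases}
\]
Let $R$ be the set of honest agents whom no member of $C$ pulls during \commit. Let $\kappa$ be the key held at the end of \findmin\ by the honest agent with the smallest label.

\begin{definition}\label{def:good}
An execution is \emph{good} if:
\begin{enumerate}[leftmargin=*]
\item the \commit, \findmin\ and \coherence\ schedules of $\sA\setminus C$, and the \voting\ schedule of $R$, are spreading;
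\item the tickets of the active agents are distinct;
\item no faulty agent has ticket $\kappa$.
\end{enumerate}
The \emph{leader} $\ell$ of a good execution is the active agent with the smallest ticket.
\end{definition}

\begin{lemma}\label{lem:good}
Suppose that $(q+1)|C|\le\lambda n$. Under any deviation of $C$, the execution is good with probability at least $1-5/n$. Given that it is good, $\ell$ is uniform on $\sA$.
\end{lemma}

\begin{proof}
We reveal the random choices in an order that settles the three conditions one after the other.

\emph{Condition 1.} Reveal the coins of $C$ and the three schedules of $\sA\setminus C$. Run \commit, revealing the list of an honest agent only when a member of $C$ pulls it. This determines all that $C$ sees and does in the phase, because honest agents never forward each other's lists. Hence $R$ and the lists $H^*_v$ with $v\notin R$ are now fixed, while the lists of $R$ are still independent and uniform. The coalition has made at most $q|C|$ pulls, so
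\[
|R|\ge|\sA|-(q+1)|C|\ge\lambda n .
\]
Reveal the targets in the lists of $R$, but not the values. By Lemma~\ref{lem:spread}, applied to each of the four schedules, Condition~1 fails with probability at most $4/n$. Fix any revealed data for which it holds.

\emph{Condition 2.} By (a), we have $H^*_v=H_v$ for every honest $v$, and for every label $u\in[n]$ we can select one vote from $R$ addressed to $u$. Call its value $x_u$, and reveal all values that were not selected. The execution is now a function of the uniform vector $x\in\Z_m^n$. Write $x_B$ for $(x_u)_{u\in B}$.

Until the end of \voting, the only coordinates that reach the coalition are $x_C$. The votes it casts are therefore functions of $x_C$. So there are constants $a_u$ and functions $g_u$ such that
\begin{equation}\label{eq:tickets}
T_u=x_u+a_u\quad\text{for $u$ not honest},\qquad
T_u=x_u+g_u(x_C)\quad\text{for $u$ honest}.
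\end{equation}
The map $x_\sA\mapsto T_\sA$ is a bijection of $\Z_m^{\sA}$: from the tickets we recover first $x_C$, and then the other coordinates. Thus the tickets of the active agents are independent and uniform. Condition~2 fails with probability at most $\binom n2/m$. Given that it holds, the smallest of these tickets is equally likely to belong to each active agent.

\emph{Condition 3.} Let $z$ be faulty. The value $x_z$ is pushed to a silent agent. Its only other copies are kept by honest agents, who make no further use of them before \verification. Hence $\kappa$ is a function of $x_\sA$. By \eqref{eq:tickets}, for every value of $x_\sA$, Condition~3 holds with probability exactly $(1-1/m)^{n-|\sA|}\ge1-n/m$. It is therefore independent of $x_\sA$, and conditioning on it leaves $\ell$ uniform.

Averaging over the revealed data proves the lemma, since the total failure probability is at most $4/n+\bigl(\binom n2+n\bigr)/m\le5/n$.
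\end{proof}

\subsection{Analysis of the protocol when all agents cooperate}

Let $\good$ be the set of good executions for $C=\emptyset$.

\begin{theorem}\label{thm:fair}
Suppose that at most $\alpha n$ agents are faulty and that all active agents follow $\prot$. Then $\Pr(\good)\ge1-5/n$. Given $\good$, the outcome is never $\perp$, and it equals each color $c$ with probability $N(c)/|\sA|$. The protocol takes $O(\log n)$ rounds and, w.h.p., all messages have $O(\log^2n)$ bits.
\end{theorem}

\begin{proof}
In a good execution, $\CE_\ell$ is the only certificate with the smallest key. The \findmin\ schedule is spreading, so every active agent adopts it. Nobody fails in \coherence, and (V1)--(V3) pass because all votes were cast as declared. The outcome is thus $c_\ell$, and Lemma~\ref{lem:good} gives the stated probabilities.

There are $4q$ rounds. At most $nq$ votes are cast, so the probability that some agent receives $6q$ or more is at most $n\binom{nq}{6q}n^{-6q}\le n(e/6)^{6q}\le1/n$. Otherwise every message has $O(q)$ fields of $O(\log n)$ bits.
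\end{proof}

\subsection{Analysis of the protocol against a coalition}

\begin{theorem}\label{thm:main}
Let $\alpha\in[0,1)$ and $\gamma\ge24/(1-\alpha)$ be constants. On the complete graph with at most $\alpha n$ faulty agents, protocol $\prot$ of Algorithm~\ref{alg} is a whp-$t$-strong equilibrium for every
\[
t\le\frac{(1-\alpha)\,n}{2(q+1)}.
\]
In particular, this holds for any $t=o(n/\log n)$ and all large $n$.
\end{theorem}

\begin{proof}
Fix a coalition $C$ with $1\le|C|\le t$ and a deviation. Let $\good'$ be the set of its good executions. By Lemma~\ref{lem:good}, both $\good$ and $\good'$ hold w.h.p.

\begin{claim}\label{cl:leader}
In a good execution whose leader $\ell$ is honest, the outcome is $c_\ell$ or $\perp$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:leader}]
Suppose that the outcome is not $\perp$, so that no honest agent fails. By (b) for the \coherence\ schedule, all honest agents hold the same certificate $(k,W,c,z)$. Thus $k=\kappa$, and the outcome is $c$.

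We show that $k=T_z$. If $z$ is honest, this follows from his test (V3). Suppose that he is not. By (a) for the \commit\ schedule, for each $v\in[n]$ some honest agent has recorded $(v,H^*_v)$. By that agent's test (V2), the values that $W$ attributes to $v$ are those that $H^*_v$ addresses to $z$. Summing over $v$ and using (V1) gives $k=T_z$.

By Condition~3, $z$ is active. Agent $\ell$ enters \findmin\ with key $T_\ell$, and the key he holds never increases, so $T_z=k\le T_\ell$. Hence $z=\ell$, and the test (V3) of $\ell$ gives $c=c_\ell$.
\end{proof}

Let $S=\{c_u:u\in C\}$. In a good execution,
\[
\text{outcome}\in S\quad\Longrightarrow\quad c_\ell\in S .
\]
This is trivial if $\ell\in C$, and it follows from Claim~\ref{cl:leader} otherwise. Since $\ell$ is uniform on $\sA$ given $\good'$,
\[
\sum_{c\in S}{\Pr}'(\text{outcome}=c\mid\good')\;\le\;{\Pr}'(c_\ell\in S\mid\good')\;=\;\sum_{c\in S}\frac{N(c)}{|\sA|}.
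\]
Some term on the left is therefore at most the corresponding term on the right. Let $w\in C$ be an agent of that color. By $\chi\ge0$ and Theorem~\ref{thm:fair},
\[
\Exp'[r_w\mid\good']\le{\Pr}'(\text{outcome}=c_w\mid\good')\le\frac{N(c_w)}{|\sA|}=\Exp[r_w\mid\good].\qedhere
\]
\end{proof}

\subsection{A probability bound}\label{ssec:bound}

It remains to prove the estimate on random schedules.

\begin{lemma}\label{lem:spread}
If $|V|\ge\lambda n$, then a schedule of $V$ with independent uniform targets is spreading with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Fix a source $z$ and let $s=|V\cup\{z\}|$. When $I$ of these $s$ agents are informed and $U=s-I$ are not, put $\Phi=U/I=s/I-1$. In the next round, $Y=Y_1+\dots+Y_U$ agents become informed, where the $Y_j$ are independent indicators of mean $I/n$. Given $Y_j=1$, the mean of $I+Y$ is at most $I+1+UI/n\le3I$. By Jensen's inequality, the expected decrease of $\Phi$ is
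\[
\frac sI\,\Exp\Big[\frac{Y}{I+Y}\Big]
=\frac sI\sum_{j=1}^{U}\frac In\,\Exp\Big[\frac1{I+Y}\,\Big|\,Y_j=1\Big]
\ge\frac sn\cdot\frac{U}{3I}\ge\frac\lambda3\,\Phi .
\]
Initially $\Phi\le n$, and $\lambda q/3\ge4\ln n$. So after $q$ rounds $\Exp[\Phi]\le ne^{-\lambda q/3}\le n^{-3}$. If some agent is still uninformed, then $\Phi\ge1/n$, which by Markov's inequality has probability at most $n^{-2}$. A union bound over the $n$ sources concludes the proof.
\end{proof}

\subsection{Analysis of the protocol with weaker tests}\label{ssec:weak}

The proof is now complete, and this subsection only justifies our form of \verification. The rule printed in \cite{CGPS17} has no test (V3), and it compares with $L_u$ only the votes that occur in $W$.

\begin{proposition}\label{prop:weak}
Let $\gamma\ge24/(1-\alpha)$ be a constant and let $t=\lfloor n/\ln^2n\rfloor$. If \textup{(V2)} is restricted to the votes occurring in $W$, or if \textup{(V3)} is dropped, then the resulting protocol is not a whp-$t$-strong equilibrium, even with no faults.
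\end{proposition}

\begin{proof}
Let $C$ consist of $t$ red agents, and let all other agents be blue. Theorem~\ref{thm:fair} still holds with weaker tests, so without deviation a red agent has expected utility $t/n\pm O(1/n)$. Conditioning on an event that holds w.h.p.\ changes an expected utility by $n^{-\Omega(1)}=o(t/n)$. It thus suffices to find a deviation under which red wins with probability at least $2t/n-O(1/n)$ and $\perp$ has probability $O(1/n)$. In both deviations below, the members of $C$ accept their final certificate without tests, and follow the protocol except as stated.

\emph{Restricted (V2).} One member $b$ uses a list whose only vote to himself has value $0$. He enters \findmin\ with $(0,\{(0,b)\},\text{red},b)$, which passes all the remaining tests. By Lemma~\ref{lem:spread} and (a), with probability $1-O(1/n)$ every agent receives an honest vote, no other key is $0$, and this certificate reaches everybody. Then red wins.

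\emph{No (V3).} Give each $b\in C$ a different honest partner $p(b)$. Agent $b$ declares a list addressed entirely to himself, and enters these votes in $W_b$ without using any push. During \voting\ he pushes the undeclared value $1$ to $p(b)$. Let $K_u$ be the sum of the declared values addressed to $u$, so that $p(b)$ has key $K_{p(b)}+1$. In the first round of \findmin, $b$ pulls $\CE_{p(b)}$. He deletes the undeclared vote, sets the key to $K_{p(b)}$, and changes the color to red. He then continues with this certificate or his own, whichever has the smaller key.

With probability $1-O(1/n)$ every agent receives an honest vote. Given this, the $K_u$ are independent and uniform, so with probability $1-O(1/n)$ they are distinct and different from $m-1$. In that case, after the first round, exactly one of the certificates in circulation has the smallest key $\min_uK_u$, and it passes (V1) and (V2). It is red exactly when the minimum is attained in $C\cup p(C)$, which by symmetry has conditional probability $2t/n$. The remaining $q-1$ rounds deliver it to everybody with probability $1-O(1/n)$, since losing one round costs only a factor $e^{\lambda/3}$ in the proof of Lemma~\ref{lem:spread}.
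\end{proof}

\section{Conclusions}

With tests (V1)--(V3), the protocol of \cite{CGPS17} is an equilibrium for a simple reason. In a good execution the leader is uniform whatever the coalition does, and the color of an honest leader can be defeated only by making the protocol fail. The size of the coalition enters the proof once, to ensure that a linear number of lists stay unread during \commit. It is natural to ask whether a different commitment phase can withstand coalitions of linear size with the same number of rounds and the same message size.

\end{document}
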